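# Quadratic Attention-Logit Growth in Muon Training Without a Prescribed Rank-One Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-precision FlashAttention (FA) makes attention logits grow rapidly late in Muon training. Ruan et al. proved this in a retrieval model under three hypotheses: the gradient error is a fixed rank-one matrix, the initial weights already match queries to keys, and momentum is zero. We show that none of the three is necessary. First, we let the FA backward pass generate the error from one scalar bias. For every momentum and learning rate, we prove convergence of the loss, quadratic excess growth, and a sharp small-bias formula for its onset. Query–key alignment becomes a conclusion, and the error becomes rank one exactly when an embedding-concentration ratio reaches an explicit threshold, about 696.2. Second, we prove the logarithmic-versus-quadratic separation from Gaussian initialization, for wide heads and an explicit range of embeddings. From an arbitrary initialization, we show that reaching the optimal loss forces quadratic logits. Finally, we extend the original theorem to every momentum, find its onset time, and determine its logit gap up to an additive $o(1)$.

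## 1 Introduction

Muon [2] is an efficient optimizer for language models, but its attention logits can become very large late in training. Ruan et al. [1] trace this growth to rounding in FA [3]. Their main theorem (Theorem 4.4 in the arXiv version) compares an exact and a perturbed run on a retrieval task. Both runs approach the optimal loss, and their maximum logits are initially close. Later, the exact maximum is $O(\log n)$ at step $n$, while the gap is $\Theta(n^2)$.

That theorem takes much of the mechanism as input. The query and key errors are assumed to be rank one, constant, positively aligned, and orthogonal to the task. In an actual backward pass, the error depends on the current weights and grows with them. The theorem also needs a task-aligned initialization and zero momentum, and its overlap horizon does not lengthen as the error shrinks. This leaves three questions:

1. *Does the error structure emerge from the backward pass itself?*
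2. *Does the separation survive a generic initialization?*
3. *When does the excess growth begin?*

For the first question, we assume only that the scalar softmax correction in FA is biased. Theorem 1 recovers all three conclusions of [1] for every momentum. It also proves that the mean query and key align, and gives a necessary and sufficient condition for the error to become rank one. Corollary 1 obtains quadratic growth from literal round-to-nearest arithmetic.

For the second, Theorem 2 proves the separation from Gaussian weights in an explicit parameter range. The dynamics then have no scalar reduction, so we construct an attracting set for the full matrix iteration. Theorem 3 shows that no initialization gives both the optimal limiting loss and subquadratic logits.

For the third, we compute the onset time with its leading constant. It has order $1/\delta$ for a small bias $\delta$, and order $\Gamma^{-1}\sqrt{\log(1/\Gamma)}$ for the prescribed error of size $\Gamma$ in [1]. The latter result is part of Theorem 4, which contains the theorem of [1].

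## 2 Preliminaries

**The retrieval task** is that of [1]. Let $M,T\ge2$ and $r=M-1$. There are query embeddings $z_1,\dots,z_M$ and context embeddings $c_1,\dots,c_M$ in $\mathbb R^d$. A prompt has a uniform query type $y$ and $T$ i.i.d. uniform context types, conditioned to include $y$. Let $N_i$ count the context tokens of type $i$. For $W_Q,W_K\in\mathbb R^{d_h\times d}$ and a score scale $\tau>0$, define

$$L_{yi}=(W_Qz_y)^\top W_Kc_i,\qquad \pi_i=\frac{N_ie^{\tau L_{yi}}}{\sum_jN_je^{\tau L_{yj}}},\qquad o=\sum_i\pi_if_i .$$

The values are fixed, with $f_i^\top f_j=\mathbf 1\{i=j\}-1/M$. For $\lambda>0$, the loss of a prompt is

$$\ell_{\rm ex}=\log\sum_ie^{\lambda f_i^\top o}-\lambda f_y^\top o=\log\Big(1+\sum_{i\ne y}e^{\lambda(\pi_i-\pi_y)}\Big).$$

It is at least $\mathcal L^\star=\log(1+re^{-\lambda})$, with equality only when $\pi_y=1$. We write $\mathcal L=\mathbb E\ell_{\rm ex}$ and $\mathrm{Logit}=\max_{y,i}L_{yi}$.

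**The FA backward pass** computes the correction $D=\langle \mathrm dO,o\rangle$ from the stored output, where $\mathrm dO=\nabla_o\ell_{\rm ex}$. If $D$ has error $\Delta D$, the score gradient summed over the tokens of type $i$ is [1, 4]

$$d_i=\pi_i\big(\langle \mathrm dO,f_i\rangle-D-\Delta D\big)=\frac{\partial\ell_{\rm ex}}{\partial(\tau L_{yi})}-\pi_i\,\Delta D .$$

The population gradients supplied to the optimizer are therefore

$$G_Q=-W_KB^\top,\qquad G_K=-W_QB,\qquad B=-\tau\,\mathbb E\sum_id_i\,z_yc_i^\top .\tag{1}$$

They are exact when $\Delta D=0$.

**Muon** uses a momentum $\beta\in[0,1)$, a learning rate $\eta>0$, and a stabilizer $\varepsilon>0$. For any sequence $x$, put $\operatorname{av}_n(x)=(1-\beta)\sum_{j=0}^n\beta^{n-j}x_j$. The update is

$$W_{A,n+1}=W_{A,n}-\eta\,\mathrm{NS5}\big(\operatorname{av}_n(G_A)\big),\qquad A\in\{Q,K\}.$$

Here $\mathrm{NS5}(G)$ replaces each singular value $\sigma$ of $G$ by $\psi_5(\sigma/(\|G\|_F+\varepsilon))$, where $\psi_5$ is the fifth iterate of $\psi(t)=3.4445t-4.7750t^3+2.0315t^5$. Two of its constants matter below: $\alpha=\psi_5'(0)\approx484.88$ and $\psi_5(1)\approx0.6964$. Appendix A discusses related work.

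## 3 Theoretical Analyses of Kernel-Generated Errors

We compare a high-precision run, with $\Delta D=0$, and a low-precision run from the same initialization. Set $\Delta_n=\mathrm{Logit}^{\rm lo}_n-\mathrm{Logit}^{\rm hi}_n$. For $R>1$, the *onset time* $n_R$ is the first $n\ge1$ with $\mathrm{Logit}_n^{\rm lo}\ge R\,\mathrm{Logit}_n^{\rm hi}$.

### 3.1 A Scalar Bias Produces Two-Stage Growth

**Assumption 1 (Token embeddings, as in [1]).** *We have $c_i=\sigma_{\rm com}\bar x+\sigma_{\rm type}e_{c,i}$ and $z_i=\sigma_{\rm com}\bar x+\sigma_{\rm type}e_{z,i}$, with $\|\bar x\|=1$ and $\sigma_{\rm com},\sigma_{\rm type}>0$. Each of the families $(e_{c,i})$ and $(e_{z,i})$ is orthogonal to $\bar x$ and has Gram matrix $I-\mathbf 1\mathbf 1^\top/M$.*

Choose $e_1,\dots,e_M\in\mathbb R^r$ with this Gram matrix, and put $\xi_i=(\sigma_{\rm com},\sigma_{\rm type}e_i)\in\mathbb R^M$. Then $z_i=V_Q\xi_i$ and $c_i=V_K\xi_i$, where $V_Q,V_K$ have orthonormal columns and first column $\bar x$. The model depends only on $X_A=W_AV_A$.

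**Assumption 2 (Exchangeable initialization).** *Initially $X_Q=X_++X_-$ and $X_K=X_+-X_-$, where*

$$X_+^\top X_-=0,\qquad X_\pm^\top X_\pm=\operatorname{diag}(a_\pm^2,u_\pm^2I_r),$$

*with $a_+\ge a_-\ge0$, $u_+\ge u_-\ge0$ and $u_+>0$.*

The initialization of [1] is the case $a_\pm=u_-=0$. The case $a_\pm=u_\pm=s/\sqrt2$ says that $[X_Q\ X_K]/s$ has orthonormal columns. All logits then start at zero, so the weights carry no information about the task.

**Assumption 3 (Biased correction).** *In the low-precision run, $\Delta D=\delta>0$.*

This is the sign of the bias measured by Qiu and Yao [4]. No rank or direction is imposed on the gradient error.

The results involve the constants

$$\kappa=\tau\sigma_{\rm type}^2,\qquad C_h=1-\frac1M,\qquad H=\frac{\eta\alpha}{\varepsilon},\qquad \rho=\frac{\sigma_{\rm type}^2}{M\sigma_{\rm com}^2},\qquad \theta=\frac{\rho\alpha}{\psi_5(1)} .$$

**Theorem 1.** *Let Assumptions 1–3 hold, and take any $\beta\in[0,1)$ and $\eta>0$.*

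*(i) **Optimal loss.** Both losses decrease strictly to $\mathcal L^\star$, and $\mathcal L_n^{\rm hi}-\mathcal L^\star\sim r/(2H\kappa\,n\log n)$.*

*(ii) **Overlap and onset.** For every $T_0>0$ there is $C$, independent of $\eta$, $\varepsilon$ and $\delta\le1$, such that $|\Delta_{n+1}-\Delta_n|\le C\delta\eta$ whenever $\eta(n+1)\le T_0$. Moreover, for every $t>0$,*

$$\lim_{\delta\to0}\ \sup_{1\le n\le t/\delta}\left|\frac{\mathrm{Logit}^{\rm lo}_n}{\mathrm{Logit}^{\rm hi}_n}-e^{2H\kappa\delta n/M}\right|=0,\qquad\text{so}\qquad n_R\sim\frac{M\log R}{2H\kappa\,\delta}.$$

*(iii) **Late separation.** For fixed $\delta$, there are $c_0\in\mathbb R$ and $K>0$ such that*

$$\mathrm{Logit}^{\rm hi}_n=\frac{C_h}{\tau}(\log n+\log\log n)+c_0+o(1),\qquad \Delta_n\sim K(\eta n)^2,\qquad \Delta_{n+1}-\Delta_n\sim2K\eta^2n .$$

*(iv) **Emergent error structure.** Suppose $a_+>0$ initially. In the low-precision run, the directions of $W_Q\bar x$ and $W_K\bar x$ converge to one unit vector $v$, orthogonal to every $W_Qe_{z,i}$ and $W_Ke_{c,i}$. For $A\in\{Q,K\}$,*

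$$\frac{\nabla_{W_A}\mathcal L-G_A}{\|\nabla_{W_A}\mathcal L-G_A\|_F}\longrightarrow v\bar x^\top\quad\text{if and only if}\quad\theta\le1 .$$

*In that case $K=\sigma_{\rm com}^2\psi_5(1)^2$. For every $\theta$ and $i\ne y$, we have $L_{yy}-L_{yi}=n^{2\min\{\theta,1\}+o(1)}$.*

Appendix B contains the proof. By part (iv), the error geometry postulated in [1] emerges exactly when

$$M\sigma_{\rm com}^2/\sigma_{\rm type}^2\ \ge\ \alpha/\psi_5(1)\approx696.2 .$$

Below this threshold, NS5 amplifies the small singular values of the error enough to keep a fixed share for them. The logits grow quadratically on both sides of the threshold. The bias also makes the retrieval margin polynomial in $n$, whereas a prescribed rank-one error leaves it logarithmic.

### 3.2 The Separation Survives Gaussian Initialization

We now drop Assumption 2. The stable rank of a matrix $Z$ is $\|Z\|_F^2/\|Z\|_2^2$.

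**Theorem 2.** *Let Assumptions 1 and 3 hold, with*

$$\rho\le1/20,\qquad \rho^{-2}+r\le300^2.\tag{2}$$

*Fix $M,T,\lambda,\tau,\sigma_{\rm com},\sigma_{\rm type},\delta,\beta,\eta,\varepsilon$ and $s>0$. Draw the entries of $W_{Q,0},W_{K,0}$ independently from $\mathcal N(0,s^2/d_h)$. There are $c,C>0$, independent of $d$ and $d_h$, such that the following hold with probability at least $1-Ce^{-cd_h}$.*

*(i) Both losses converge to $\mathcal L^\star$.*

*(ii) $|\mathrm{Logit}^{\rm hi}_n|=O(\log n)$ and $\Delta_n=\Theta(n^2)$.*

*(iii) In the low-precision run, the cosine between $W_Q\bar x$ and $W_K\bar x$ tends to one, and both gradient errors eventually have stable rank at most $1+4r\rho^2$.*

The proof is in Appendix C. When $\sigma_{\rm com}=\sigma_{\rm type}$, condition (2) covers $20\le M\le299$, and the stable-rank bound is below $1+4/M$. For each fixed $n$, the logits converge in probability, as $d_h\to\infty$, to those of the orthogonal initialization in Theorem 1. The early overlap thus carries over in the wide-head limit.

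### 3.3 Optimal Loss Forces Quadratic Logits

The next result uses none of Assumptions 1–3.

**Theorem 3.** *Let each of the families $(z_i)$ and $(c_i)$ be linearly independent. Take any prompt distribution in which every query type occurs, the context always contains the query type, and some prompt contains another type. Let $\Delta D$ be a bounded function of $(y,\pi)$ that is continuous at $\pi_y=1$, with value $\delta_y\ne0$ there. Then, for every initialization, $\beta$ and $\eta$,*

$$\mathcal L_n^{\rm lo}\to\mathcal L^\star\quad\Longrightarrow\quad\max_y|L^{\rm lo}_{yy,n}|=\Theta(n^2).$$

*If in addition every $\delta_y>0$, the same hypothesis gives $\mathrm{Logit}^{\rm lo}_n=\Theta(n^2)$.*

The convergence hypothesis can be verified for actual rounding, where $\Delta D$ is discontinuous and need not have a fixed sign. Let $\mathrm{fl}$ denote coordinatewise round-to-nearest in a floating-point format.

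**Corollary 1.** *Let Assumptions 1 and 2 hold with $T\le M$. Let $f_i$ be the $i$-th column of $I-\mathbf 1\mathbf 1^\top/M$, padded with zeros, and let $\Delta D=\langle\mathrm dO,\mathrm{fl}(o)-o\rangle$. Suppose that*

$$\mathrm{fl}(1/M)+\mathrm{fl}(1-1/M)<1$$

*and that neither argument is a rounding tie. Then, for every $\beta$ and $\eta$, both losses decrease to $\mathcal L^\star$ and $\Delta_n=\Theta(n^2)$.*

For example, BF16 with $M=7$ gives $146/1024+219/256<1$. Only the stored output is rounded here, and the values $f_i$ remain exact. Both proofs are in Appendix D.

## 4 Sharpening the Prescribed-Error Theorem

We return to the model of [1]. It has Assumptions 1 and 2 with $a_\pm=u_-=0$, and the low-precision gradients

$$G_Q=\nabla_{W_Q}\mathcal L-\Gamma\hat k\bar x^\top,\qquad G_K=\nabla_{W_K}\mathcal L-\Gamma\hat q\bar x^\top.\tag{3}$$

The unit vectors $\hat k,\hat q$ are orthogonal to the columns of the initial weights, and $\hat k^\top\hat q>0$. Put $\kappa_{\rm com}=\sigma_{\rm com}^2\hat k^\top\hat q$ and $\kappa_\Gamma=\psi_5(\Gamma/(\Gamma+\varepsilon))$.

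**Theorem 4.** *In this model, take any $\beta\in[0,1)$ and $\eta,\Gamma>0$.*

*(i) Both losses decrease to $\mathcal L^\star$.*

*(ii) For every $T_0>0$ there is $C$, independent of $\eta,\varepsilon,\Gamma$, such that $|\Delta_{n+1}-\Delta_n|\le C\Gamma^2\eta$ whenever $\eta(n+1)\le T_0$. As $\Gamma\to0$,*

$$n_R\sim\frac1{H\Gamma}\sqrt{\frac{(R-1)C_h\log(1/\Gamma)}{\tau\kappa_{\rm com}}} .$$

*(iii) $\mathrm{Logit}_n^{\rm hi}$ has the expansion in Theorem 1(iii), and for some constant $c_1$,*

$$\Delta_n=\kappa_{\rm com}(\kappa_\Gamma\eta n+c_1)^2-\frac{C_h}\tau\log\Big(1+\frac\Gamma\varepsilon\Big)+o(1).$$

The proof is in Appendix E. Setting $\beta=0$ and keeping leading terms recovers the theorem of [1]. Its cumulative and relative early bounds follow by summing (ii), since $\mathrm{Logit}_n^{\rm hi}\ge\mathrm{Logit}_0^{\rm hi}>0$ and $\eta n\le T_0$.

## 5 Conclusion

One biased scalar in the FA backward pass suffices to align queries with keys and to turn logarithmic logit growth into quadratic growth. Whether the error becomes exactly rank one is decided by the embeddings and by two values attached to the Newton–Schulz polynomial.

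Our analysis is limited to the retrieval model with population gradients, a constant learning rate, and no weight decay. The onset formulas are limits at fixed $\varepsilon$, so they describe errors that are small relative to the stabilizer. Theorem 2 holds $\tau$ fixed and does not quantify the required head dimension. Outside the range (2), we do not know whether the low-precision loss converges to $\mathcal L^\star$ from Gaussian weights.

## A Related Work

**Low-precision attention** has mainly been studied through experiments and single-step error analysis. Qiu and Yao [4] derive how an error in $D$ enters the gradient and observe its positive bias. Chen et al. [5] show that a nonzero row sum of the score gradient leaks the mean key into the query gradient, and observe that this error and the logits reinforce each other. Xie et al. [6] find that sign persistence governs whether injected errors cause a query–key runaway. The closest work is [1], from which we take the task, the idea of reducing it by symmetry, the derivative formula in Lemma 2, and the invariant intervals in Lemma 1. We analyze the feedback between weights and errors over the whole trajectory.

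**Muon dynamics** in softmax attention are studied by Wu et al. [7], with exact gradients, exact polar updates, and a merged key–query matrix. Kang et al. [8] prove a common quadratic growth of singular values for spectral gradient flow in matrix factorization. Our threshold depends on separate factors and on the finite gain of NS5.

**Proof techniques** from two other sources enter Theorem 2. Proposition 4 adapts the smoothed-margin monotonicity of Lyu and Li [9] to momentum and NS5. The passage from a flow to the iteration is the ODE method of stochastic approximation [10]. Both arguments are given below.

## B Proof of Theorem 1

### B.1 Notation

We write $\partial x_n=x_{n+1}-x_n$ and $\gamma(t)=\psi_5(t)/t$, an even polynomial. Positive constants $c,C$ may change between occurrences. Unmarked matrix norms are Frobenius norms.

The gradients have their rows in the range of $V_A$, and $\mathrm{NS5}(GV_A^\top)=\mathrm{NS5}(G)V_A^\top$. We may therefore work with $X_A$ and take $z_i=c_i=\xi_i$ in (1).

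**Lemma 1 (NS5 response).** *For $t\in[0,1]$,*

$$\min\{400t,2/3\}\le\psi_5(t)\le1.203,\qquad\psi_5(1)\le\gamma(t)\le\alpha,$$

*and $\gamma(t)=\psi_5(1)$ only at $t=1$.*

In particular, every step has operator norm at most $1.203\eta$, so $\|X_{A,n}\|=O(n)$.

A state has *margin* $m$ if $\tau(L_{yy}-L_{yi})=m$ for all $i\neq y$. At such a state, write $\ell(m)=\mathcal L$ and $p(m)=\mathbb E\pi_y$.

**Lemma 2 (Scalar loss).** *On $m\ge0$, both $-e^m\ell'(m)$ and $p(m)-1/M$ extend to smooth positive functions of $e^{-m}\in[0,1]$. Their limits as $m\to\infty$ are a constant $A_0>0$ and $C_h$, respectively. Also $\ell(m)\to\mathcal L^\star$.*

**Lemma 3 (Momentum averages).** *Let $x_n>0$ with $x_{n+1}/x_n\to1$, and let $y_n$ have bounded increments. Then*

$$\operatorname{av}_n(x)\sim x_n,\qquad\operatorname{av}_n(xy)=\operatorname{av}_n(x)\,(y_n+O(1)).$$

*If each $\partial y_n$ is a nonpositive multiple of $\operatorname{av}_n(xy)$, then $y_n$ is bounded. The conclusions are uniform over a family if the convergence is uniform and $y_0$, $\partial y_n$, $x_n/x_{n+1}$ are uniformly bounded.*

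Propositions are proved in Appendix F and lemmas in Appendix G.

### B.2 Proof of Theorem 1(i)

*Proof.* We first close the dynamics, and then find the rate at which the margin grows.

**Step 1. Close the dynamics.**

**Proposition 1.** *Let Assumptions 1 and 2 hold. Let $\Delta D$ be a bounded function of $(y,\pi)$, invariant under relabeling the types. Then the decomposition $X_Q=X_++X_-$, $X_K=X_+-X_-$ persists, with $X_{\pm,n}=O_\pm\operatorname{diag}(a_{\pm,n},u_{\pm,n}I_r)$. The matrices $O_\pm$ are fixed, and the nonzero columns of $[O_+\ O_-]$ are orthonormal. The state has margin $m_n=\kappa(u_{+,n}^2-u_{-,n}^2)$, and $B_n=\operatorname{diag}(b_n,g_nI_r)$, where*

$$b_n=\tau\sigma_{\rm com}^2\mathbb E\Delta D,\qquad g_n=g(m_n),\qquad g(m)=\frac\kappa r\Big(-\ell'(m)+\mathbb E\big[\Delta D\,(\pi_y-\tfrac1M)\big]\Big).$$

*At step $n$, put*

$$\mu_\pm=\operatorname{av}_n(ba_\pm),\quad\nu_\pm=\operatorname{av}_n(gu_\pm),\quad\mu^2=\mu_+^2+\mu_-^2,\quad\nu^2=\nu_+^2+\nu_-^2,\quad\mathcal D=\sqrt{\mu^2+r\nu^2}+\varepsilon,$$

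*with $\mu,\nu\ge0$. Then*

$$\partial a_\pm=\pm\frac{\eta\gamma(\mu/\mathcal D)}{\mathcal D}\mu_\pm,\qquad\partial u_\pm=\pm h\nu_\pm,\qquad h=\frac{\eta\gamma(\nu/\mathcal D)}{\mathcal D}\le H.\tag{4}$$

*In model (3), the same $u$-recursion holds with $\Delta D=0$ and $\mu_n=(1-\beta^{n+1})\Gamma$. The first columns of $X_Q,X_K$ are then $a_n\hat k,a_n\hat q$, with $\partial a_n=\eta\psi_5(\mu_n/\mathcal D_n)$.*

*In either case, suppose $g$ is at least a positive continuous function on $[0,\infty)$. Then $u_+$ increases, $|u_-|\le u_+$, $m_n$ increases strictly to infinity, and $m_n\ge cu_{+,n}$ for $n\ge1$. If every $b_n\ge0$, then $a_+$ is nondecreasing and $|a_-|\le a_+$.*

For constant $\Delta D=\delta\ge0$, we have $b_n=b:=\tau\sigma_{\rm com}^2\delta$. Lemma 2 shows that $g$ is positive and continuous, and that

$$g(m)=(1+o(1))\frac\kappa r\big(A_0e^{-m}+\delta C_h\big)\quad\text{as }m\to\infty,\text{ uniformly in }\delta.\tag{5}$$

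Hence $\mathcal L_n=\ell(m_n)$ decreases strictly to $\mathcal L^\star$ in both runs. Moreover,

$$\mathrm{Logit}_n=\sigma_{\rm com}^2(a_{+,n}^2-a_{-,n}^2)+\frac{C_h}\tau m_n .\tag{6}$$

In model (3), the first term of (6) is replaced by $\kappa_{\rm com}a_n^2$.

**Step 2. Determine the margin growth.**

**Proposition 2.** *Fix $t>0$. Consider the runs with constant bias $\delta\in[0,t]$, at steps with $\delta n\le t$, and set $\Gamma=0$ for them. Consider also the runs of model (3) with $\Gamma\in[0,t]$, and set $\delta=0$ for them. Uniformly over these runs, as $n\to\infty$,*

$$m_n\to\infty,\qquad\nu_n=O(g_nu_{+,n})\to0,\qquad\partial m_n=(2+o(1))\frac{\eta\alpha}{\varepsilon+\Gamma}\,g_nm_n\to0 .$$

*The sequence $u_-$ is uniformly bounded, as are $a_\pm$ in the first family.*

For $\delta=0$, this and (5) give $\partial(e^{m_n}/m_n)\to c_\Gamma:=2\eta\alpha\kappa A_0/(r(\varepsilon+\Gamma))$. Thus $e^{m_n}/m_n\sim c_\Gamma n$, and

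$$m_n=\log n+\log\log n+\log c_\Gamma+o(1),\quad\text{uniformly in }\Gamma\in[0,t].\tag{7}$$

By Lemma 2, $\ell(m)-\mathcal L^\star\sim A_0e^{-m}$. Taking $\Gamma=0$ in (7) gives the stated loss rate. ∎

### B.3 Proof of Theorem 1(ii)

*Proof.* We treat bounded horizons by a stability estimate and long horizons by integrating the margin law.

**Step 1. Compare on a bounded horizon.** We cover model (3) at the same time. Let $\epsilon_*=\delta$ under Assumption 3, and $\epsilon_*=\Gamma^2$ in model (3).

For $\eta(n+1)\le T_0$, all coordinates are bounded by Lemma 1. Therefore $\nu\ge(1-\beta)g_nu_{+,0}\ge c$ in both runs. On $\{\nu\ge c\}$, the maps $(\nu_+,\nu_-,\mu^2)\mapsto\gamma(\nu/\mathcal D)\nu_\pm/\mathcal D$ are Lipschitz uniformly in $\varepsilon$. We also have $\mu^2\le C\epsilon_*$ and

$$|g^{\rm lo}_n-g^{\rm hi}_n|\le C\big(|m_n^{\rm lo}-m_n^{\rm hi}|+\epsilon_*\big).$$

Let $\omega_n=\max_{j\le n,\pm}|u_{\pm,j}^{\rm lo}-u_{\pm,j}^{\rm hi}|$. Then

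$$|\partial u_{\pm,n}^{\rm lo}-\partial u_{\pm,n}^{\rm hi}|\le C\eta(\omega_n+\epsilon_*).$$

Gronwall's inequality gives $\omega_n\le C\epsilon_*$, and hence $|\partial m_n^{\rm lo}-\partial m_n^{\rm hi}|\le C\eta\epsilon_*$.

The common coordinates move by at most $C\eta\mu$ per step. Under Assumption 3, this changes the first term of (6) by $O(\eta\delta)$. In model (3), $a_n\le C\Gamma$, so the change is $O(\eta\Gamma^2)$. Thus $|\partial\Delta_n|\le C\eta\epsilon_*$.

**Step 2. Integrate the margin law.** By compactness, it suffices to check the uniform limit along sequences with $\delta\to0$ and $\delta n\to s\in[0,t]$, in which $n$ is constant or tends to infinity. For constant $n$, use continuity in $\delta$ and $\mathrm{Logit}^{\rm hi}_n>0$.

For $n\to\infty$, define

$$\Phi(m)=\int_1^m\frac{dx}{x(A_0e^{-x}+\delta C_h)} .$$

The logarithm of the integrand is Lipschitz on $[1,\infty)$, uniformly in $\delta$. Proposition 2 and (5) therefore give $\Phi(m_n)\sim2H\kappa n/r$.

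For fixed $0<R<1$, we have $\Phi(R\log n)\le n^R/A_0=o(n)$. For $0<R_0<1<R_1<R$,

$$\frac{\log(R/R_1)}{\delta C_h+A_0n^{-R_1}}\le\Phi(R\log n)\le o(n)+\frac{\log(R/R_0)}{\delta C_h}.$$

Letting $R_0,R_1\to1$ shows that $\Phi(R\log n)/n\to\log R/(sC_h)$ for $R>1$, where the limit is $+\infty$ if $s=0$. Since $\Phi$ is increasing and $C_h/r=1/M$,

$$m_n^{\rm lo}/\log n\to e^{2H\kappa s/M}.$$

The coordinates $a_\pm$ are bounded and $m_n^{\rm hi}\sim\log n$, so (6) gives the limit of the ratio. The formula for $n_R$ follows by taking $t>M\log R/(2H\kappa)$. ∎

### B.4 Proof of Theorem 1(iii) and (iv)

*Proof.* In the high-precision run $a_\pm$ are constant, so its expansion follows from (6) and (7). For the low-precision run, we show that the ratio of the two growing coordinates converges, and then locate its limit.

**Step 1. Isolate the growing coordinates.** By (5), $g_n\to\kappa\delta/M=\rho b>0$. Lemma 3 and (4) show that $a_-$ and $u_-$ are bounded. Write $a=a_+$ and $u=u_+$. Since $m_n\to\infty$, we have $u\to\infty$, and Lemma 3 gives $\nu\sim\nu_+\sim\rho bu$.

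If $a_0=0$, then $a_\pm\equiv0$. If $a_0>0$, then $\mu_+\ge(1-\beta)ba_0$ and $\mathcal D_n=O(n)$, so $\partial a_n\ge c/(n+1)$. Hence $a\to\infty$ and $\mu\sim\mu_+\sim ba$.

Put $\zeta_n=u_n/a_n$, and define the following functions on $[0,\infty]$, by continuity at infinity:

$$t_0(\zeta)=(1+r\rho^2\zeta^2)^{-1/2},\qquad t_1(\zeta)=\rho\zeta\,t_0(\zeta).$$

They satisfy $t_0^2+rt_1^2=1$, and (4) becomes

$$\partial a_n=\eta\psi_5(t_0(\zeta_n))+o(1),\qquad\partial u_n=\eta\psi_5(t_1(\zeta_n))+o(1).\tag{8}$$

**Step 2. Show that the ratio converges.** If $a_0=0$, then $\zeta_n\equiv\infty$. Otherwise, let $s_n=\eta b/\mathcal D_n$, so that $s_n\to0$ and $\sum s_n=\infty$. By (4),

$$\partial\log a_n=s_n\big(\gamma(t_0)+o(1)\big),\qquad\partial\log u_n=s_n\big(\rho\gamma(t_1)+o(1)\big).\tag{9}$$

Hence $\partial\log\zeta_n=s_n(F(\zeta_n)+o(1))$, where $F=\rho\gamma(t_1)-\gamma(t_0)$.

The function $F$ is a polynomial in $t_0^2$. It is not identically zero, because $F(0)=\rho\alpha-\psi_5(1)>0$ if $\rho\ge1$, and $F(\infty)\le(\rho-1)\alpha<0$ if $\rho<1$. So it has finitely many zeros.

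Suppose $\liminf\zeta_n<\limsup\zeta_n$. Choose a compact interval of positive length strictly between them on which $F\ne0$. Eventually, the steps of $\log\zeta_n$ are too small to jump over it, and all steps taken inside it have one sign. It cannot then be crossed in both directions, a contradiction.

Thus $\zeta_n\to\zeta_\infty\in[0,\infty]$. Since $\sum s_n=\infty$, we must have $F(\zeta_\infty)=0$ if $0<\zeta_\infty<\infty$. Likewise, $\zeta_\infty=0$ requires $F(0)\le0$, and $\zeta_\infty=\infty$ requires $F(\infty)\ge0$.

In all cases, (6) and (8) now give both asymptotics for $\Delta_n$, with

$$K=\sigma_{\rm com}^2\psi_5(t_0(\zeta_\infty))^2+C_h\sigma_{\rm type}^2\psi_5(t_1(\zeta_\infty))^2>0 .$$

**Step 3. Locate the threshold.** Let $a_0>0$, and let $v$ be the first column of $O_+$. Alignment follows from $a_-/a_+\to0$, and orthogonality from Proposition 1. The query error in $X$-coordinates is

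$$\nabla_{X_Q}\mathcal L-G_Q=bX_K\operatorname{diag}\big(1,(\rho+o(1))I_r\big),$$

and the key error is analogous. Their normalized versions therefore have the claimed limit exactly when $\zeta_\infty=0$.

If $\theta>1$, then $F(0)>0$, so $\zeta_\infty>0$. By (8), $u_n=\Theta(n)$.

If $\theta\le1$, Lemma 1 gives $F(\zeta)\le\rho\alpha-\gamma(t_0(\zeta))<0$ on $(0,\infty]$. Hence $\zeta_\infty=0$ and $K=\sigma_{\rm com}^2\psi_5(1)^2$. Now $\mathcal D_n\sim ba_n\sim b\eta\psi_5(1)n$, so (9) gives $\partial\log u_n\sim\theta/n$.

Since $L_{yy}-L_{yi}\sim\sigma_{\rm type}^2u_n^2$, the margin exponent follows in both cases. ∎

## C Proof of Theorem 2

*Proof.* We reduce the claim to the stability of one exchangeable run, and then prove that stability at each precision.

**Step 1. Reduce to a neighborhood.** We may assume $d_h\ge2M$ by enlarging $C$. Write $X=[X_Q\ X_K]$. The dynamics commute with left multiplication by an isometry, and such a multiplication preserves all quantities in the theorem. By polar decomposition, we may replace $X_0$ by $(X_0^\top X_0)^{1/2}\in\mathbb R^{2M\times2M}$.

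The entries of the original $X_0$ are independent $\mathcal N(0,s^2/d_h)$. By Bernstein's inequality, applied entrywise to its Gram matrix, the replacement lies in any fixed neighborhood of $sI_{2M}$ with probability at least $1-Ce^{-cd_h}$. It therefore suffices to prove the conclusions on some neighborhood of $sI_{2M}$.

This *reference initialization* satisfies Assumption 2 with $a_+>0$. Every iterate is continuous in $X_0$.

**Step 2. Construct an attracting set.** Let $B_*=\operatorname{diag}(1,\rho I_r)$, and let $\Psi$ be NS5 with $\varepsilon=0$. Consider the flow

$$\dot Y_Q=\Psi(Y_KB_*)-Y_Q,\qquad\dot Y_K=\Psi(Y_QB_*)-Y_K.\tag{10}$$

Let $\mathcal K$ be the compact set of pairs $(OD_Q,OD_K)$, where $O\in\mathbb R^{2M\times M}$ has orthonormal columns and each $D_A=\operatorname{diag}(a_A,S_A)$ is symmetric with spectrum in $[0.65,1.25]$.

**Proposition 3.** *Under (2), $\mathcal K$ is forward invariant for (10). There are $t_*,\varrho_0>0$ such that the time-$t_*$ map at least halves the distance to $\mathcal K$ whenever that distance is at most $\varrho_0$.*

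We also use the following *angle bound*: a positive definite operator with condition number at most $2$ turns every vector by less than $20^\circ$. Indeed, a multiple of it is within $1/3$ of the identity, and $\arcsin(1/3)<20^\circ$.

On $\mathcal K$, we have $L_{yy}-L_{yi}=\sigma_{\rm type}^2\langle S_Qe_y,S_K(e_y-e_i)\rangle$. The angle between $e_y$ and $e_y-e_i$ is at most $45^\circ$, so the angle in this inner product is below $85^\circ$. Also $L_{yy}\ge0.65^2\sigma_{\rm com}^2$. Hence $\mathcal K$ has a compact neighborhood $\mathcal U$ on which

$$L_{yy}\ge c,\qquad L_{yy}-L_{yi}\ge c\quad(i\ne y).\tag{11}$$

**Step 3. Trap the low-precision run.** Put $Y_n=X_n/(\eta n)$, and suppose $Y_j\in\mathcal U$ for $n/2\le j\le n$. By (11), all score gaps at these steps are at least $cn^2$, so $B_j=bB_*+o(1)$. Since the steps and the matrices $B_j$ are bounded,

$$-\operatorname{av}_n(G_Q)/(\eta n)=bY_{K,n}B_*+o(1).$$

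Consequently,

$$\partial Y_{Q,n}=\frac{\Psi(Y_{K,n}B_*)-Y_{Q,n}+o(1)}{n+1},$$

and likewise for $Y_K$. The errors are uniform over bounded initializations. This is an Euler scheme for (10) with vanishing steps and errors.

The vector field is smooth near $\mathcal K$. So solutions starting within a small distance $\varrho$ of $\mathcal K$ stay within $C_1\varrho$ of it for time $t_*+1$. Fix $\varrho\le\varrho_0$ such that the $(C_1+1)\varrho$-neighborhood of $\mathcal K$ lies in $\mathcal U$.

Divide the steps into blocks $[n_k,n_{k+1})$ on which $\sum1/(n+1)=t_*+O(1/n_k)$. If a block starts within $\varrho$ of $\mathcal K$, discrete Gronwall keeps its iterates within $o(1)$ of the flow. They therefore remain in $\mathcal U$, and

$$\operatorname{dist}(Y_{n_{k+1}},\mathcal K)\le\tfrac12\operatorname{dist}(Y_{n_k},\mathcal K)+o(1).$$

For large $n_0$, all these errors are below $\varrho/2$. Induction then gives

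$$\operatorname{dist}(Y_j,\mathcal K)<\varrho\ \text{ for }n_0/2\le j\le n_0\quad\Longrightarrow\quad\operatorname{dist}(Y_n,\mathcal K)\to0.\tag{12}$$

We verify the premise for the reference run. By (2), $\theta>1$ and $\rho<1$. Appendix B.4 gives $0<\zeta_\infty<\infty$, with $\rho\gamma(t_1)=\gamma(t_0)$ at $\zeta_\infty$. Lemma 1 rules out small values of $t_0$ and $t_1$:

- If $t_0<1/600$, then $\gamma(t_0)\ge400>\rho\alpha$, a contradiction.
- If $t_1<1/600$, then $\gamma(t_0)\ge400\rho$, so $t_0\le1.203/(400\rho)<1/(300\rho)$. Then (2) gives $t_0^2+rt_1^2<1$, a contradiction.

Thus $\psi_5(t_0),\psi_5(t_1)\in[2/3,1.203]$. By (8), the reference sequence $Y_n$ converges to a point of $\mathcal K$.

The premise of (12) therefore holds for the reference run at some large $n_0$, and by continuity for all nearby initializations. For these, (11) gives $\mathcal L_n^{\rm lo}\to\mathcal L^\star$ and $\mathrm{Logit}_n^{\rm lo}=\Theta(n^2)$.

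On $\mathcal K$, the two first columns are positive multiples of each other. The query error is proportional to $Y_K(B_*+o(1))$, and on $\mathcal K$ the stable rank of $Y_KB_*$ is at most $1+(1.25/0.65)^2r\rho^2<1+4r\rho^2$. The key error is analogous. This proves (iii).

**Step 4. Trap the high-precision run.** Write $E=\mathcal L-\mathcal L^\star$, $\Lambda=\log(1/E)$ and $G=\nabla_XE$.

**Proposition 4.** *There are $C,C_0$ such that, whenever $E$ is small enough,*

$$\|G\|\le CE\|X\|,\qquad\|\nabla^2E\|\le CE\|X\|^2,\qquad-\langle G,X\rangle\ge2E(\Lambda-C_0).\tag{13}$$

*For every $K_0>0$ there is $E_*>0$ with the following property. If a high-precision run satisfies*

$$E_n<E_*,\qquad\|\operatorname{av}_n(G)-G_n\|<E_n^{3/2},\qquad\|X_n\|^2<K_0(\Lambda_n-C_0-1)\tag{14}$$

*at one step, then $E_n\to0$ and $\|X_n\|^2=O(\log n)$.*

For the reference run, Appendix B.2 gives $E_n=\Theta(1/(n\log n))$, $\|X_n\|^2=O(\log n)$ and $\|\partial X_n\|=O(E_n\sqrt{\log n})$. By (13), $\|\partial G_n\|=O(n^{-2})$. The identity

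$$\operatorname{av}_{n+1}(G)-G_{n+1}=\beta\big(\operatorname{av}_n(G)-G_n-\partial G_n\big)\tag{15}$$

then yields $\|\operatorname{av}_n(G)-G_n\|=O(n^{-2})=o(E_n^{3/2})$.

So (14) holds at some step for a suitable $K_0$. Its inequalities are strict, so it also holds for nearby initializations. Since $|\mathrm{Logit}|\le C\|X\|^2$, parts (i) and (ii) follow. ∎

## D Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Use orthonormal coordinates on the two embedding spans, so that $B$ is $M\times M$. There are finitely many prompts, so $\mathcal L_n\to\mathcal L^\star$ forces $\pi_y\to1$ on each. Some prompt has a competing type, so $\|X_n\|\to\infty$. The exact score gradients vanish in the limit, and (1) gives

$$B_n\to B_\infty=\tau\sum_y\mathbb P(y)\,\delta_y\,z_yc_y^\top .$$

This matrix is invertible. Define the quadratic form

$$\mathcal F(X)=\langle X_QB_\infty,X_K\rangle=\tau\sum_y\mathbb P(y)\,\delta_yL_{yy}.$$

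Invertibility gives $\|\nabla\mathcal F(X)\|\ge c\|X\|$. Since $\|X_n-X_j\|\le C(n-j)$, we also have $\operatorname{av}_n(G)=-\nabla\mathcal F(X_n)+o(\|X_n\|)$.

By Lemma 1, every matrix $Z$ satisfies

$$\langle\mathrm{NS5}(Z),Z\rangle\ge\frac{2\|Z\|^2}{3(\|Z\|+\varepsilon)}\ge\tfrac23(\|Z\|-\varepsilon).$$

Apply this to both momentum matrices. The steps are bounded, so for all large $n$,

$$\partial\mathcal F_n=\langle\nabla\mathcal F(X_n),\partial X_n\rangle+O(1)\ge c\|X_n\|.$$

Hence $\mathcal F_n\to\infty$ and $\partial\mathcal F_n\ge c\sqrt{\mathcal F_n}$, which gives $\mathcal F_n\ge cn^2$. Both lower bounds follow from the definition of $\mathcal F$. The upper bounds follow from $\|X_n\|=O(n)$. ∎

*Proof of Corollary 1.* Coordinatewise rounding respects relabeling, so Proposition 1 applies. We check its positivity condition.

Let $\hat p=\operatorname{softmax}(\lambda\pi)$ and $\vartheta=1-\mathrm{fl}(1/M)-\mathrm{fl}(1-1/M)>0$. Then $\langle\mathrm dO,f_i\rangle=\mathrm dO_i=\lambda(\hat p_i-\mathbf 1\{i=y\})$. Rounding is odd and monotone, and $-1/M\le o_i\le1-1/M$. Therefore

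$$w:=\langle\mathrm dO,\mathrm{fl}(o)-f_y\rangle=\lambda\sum_{i\ne y}\hat p_i\big(1+\mathrm{fl}(o_i)-\mathrm{fl}(o_y)\big)\ge\lambda(1-\hat p_y)\vartheta>0 .$$

Since $d_i=\pi_i(\mathrm dO_i-\mathrm dO_y-w)$,

$$-\sum_id_i\Big(\mathbf 1\{i=y\}-\frac1M\Big)=w\Big(\pi_y-\frac1M\Big)+\frac\lambda M\sum_{i\ne y}\pi_i(\hat p_i+1-\hat p_y).$$

The left side has expectation $rg(m)/\kappa$. For $m\ge0$, we have $\pi_y\ge1/T\ge1/M$, so the first term on the right is nonnegative. The second has a positive expectation that is continuous in $m$.

Proposition 1 now gives $\mathcal L_n^{\rm lo}\downarrow\mathcal L^\star$. As there are no ties, $\Delta D$ is continuous at $\pi_y=1$, where it equals $\lambda(1-\hat p_y)\vartheta>0$. Theorem 3 gives $\mathrm{Logit}_n^{\rm lo}=\Theta(n^2)$, and Theorem 1 describes the high-precision run. ∎

## E Proof of Theorem 4

*Proof.* Part (i) follows from Proposition 1. The bounded-horizon estimate was proved in Appendix B.3. Two claims remain.

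**Step 1. Expand the gap.** Fix $\Gamma$. Proposition 2 and (7) give $\nu_n^2=O(1/(n^2\log n))$. Hence

$$\partial a_n=\eta\psi_5(\mu_n/\mathcal D_n)=\eta\kappa_\Gamma+O(\beta^n+\nu_n^2).$$

The error terms are summable, with tails $o(1/n)$. Thus $a_n=\kappa_\Gamma\eta n+c_1+o(1/n)$. By (7), $m_n^{\rm lo}-m_n^{\rm hi}\to-\log(1+\Gamma/\varepsilon)$. Substituting into $\Delta_n=\kappa_{\rm com}a_n^2+(C_h/\tau)(m_n^{\rm lo}-m_n^{\rm hi})$ proves (iii).

**Step 2. Find the onset.** Uniformly in $\Gamma\in(0,1]$, Proposition 2 gives $\mathcal D_n\to\Gamma+\varepsilon$. The ratio

$$\frac{\partial a_n}{\eta\kappa_\Gamma}=(1-\beta^{n+1})\,\frac{\Gamma+\varepsilon}{\mathcal D_n}\,\frac{\gamma(\mu_n/\mathcal D_n)}{\gamma(\Gamma/(\Gamma+\varepsilon))}$$

is therefore bounded and tends to one uniformly. With (7), this yields

$$\frac{\mathrm{Logit}_n^{\rm lo}}{\mathrm{Logit}_n^{\rm hi}}=1+o(1)+(1+o(1))\frac{\tau\kappa_{\rm com}(\kappa_\Gamma\eta n)^2}{C_h\log n}$$

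as $n\to\infty$, uniformly in $\Gamma$.

Continuity at each fixed step gives $n_R\to\infty$ as $\Gamma\to0$. Evaluating the display at $n_R-1$ and $n_R$ shows that its last fraction tends to $R-1$. Since $\eta\kappa_\Gamma\sim H\Gamma$, we obtain $\log n_R\sim\log(1/\Gamma)$, and then the stated formula. ∎

## F Proofs of Supporting Propositions

### F.1 Proof of Proposition 1

*Proof.* **Step 1. Compute the gradient.** Normalize the nonzero columns of $X_{\pm,0}$ to obtain $O_\pm$, and leave zero columns zero. At a state of the claimed form,

$$X_Q^\top X_K=\operatorname{diag}\big(a_+^2-a_-^2,\,(u_+^2-u_-^2)I_r\big),$$

which gives the margin. By symmetry, $\mathbb E[d_i\mid y]$ takes one value $d_{\rm on}$ for $i=y$ and one value $d_{\rm off}$ otherwise. Using $\sum_ie_i=0$ and $\sum_ie_ie_i^\top=I_r$ in (1),

$$B=-\operatorname{diag}\Big(\tau\sigma_{\rm com}^2(d_{\rm on}+rd_{\rm off}),\ \frac\kappa M(d_{\rm on}-d_{\rm off})I_r\Big).$$

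The definition of $d_i$ gives $d_{\rm on}+rd_{\rm off}=-\mathbb E\Delta D$ and

$$\frac rM(d_{\rm on}-d_{\rm off})=\mathbb E\sum_id_i\big(\mathbf 1\{i=y\}-\tfrac1M\big)=\ell'(m)-\mathbb E\big[\Delta D(\pi_y-\tfrac1M)\big].$$

These are the formulas for $b$ and $g$.

**Step 2. Apply NS5.** By induction, the negative momenta are

$$O_+\operatorname{diag}(\mu_+,\nu_+I_r)\mp O_-\operatorname{diag}(\mu_-,\nu_-I_r),$$

with the upper sign for $Q$. Their columns are orthogonal, with norms $\mu,\nu,\dots,\nu$. NS5 multiplies a column of norm $\sigma$ by $\gamma(\sigma/\mathcal D)/\mathcal D$, which gives (4). A coefficient that starts at zero stays zero.

In model (3), the first columns only shift all logits equally, and the exact gradient has zero first column. The first columns of the negative momenta are $\mu_n\hat k$ and $\mu_n\hat q$. They are orthogonal to the other columns, so the same calculation applies.

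**Step 3. Prove monotonicity.** Let $w_1=u_++u_-$ and $w_2=u_+-u_-$. Then

$$\partial w_1=h\operatorname{av}_n(gw_2),\qquad\partial w_2=h\operatorname{av}_n(gw_1),\qquad m=\kappa w_1w_2 .$$

Initially $w_1>0$ and $w_2\ge0$. By induction, both are nondecreasing, and $w_2$ and $m$ increase strictly. For $n\ge1$, it follows that $m_n\ge\kappa\min\{w_{1,1},w_{2,1}\}\,u_{+,n}$.

If $m_n$ were bounded, we would have $\nu_+\ge c$. Since $h_n\ge c/(n+1)$, this would give $u_+\to\infty$, a contradiction. The claim for $a_\pm$ follows from the same induction applied to $a_+\pm a_-$. ∎

### F.2 Proof of Proposition 2

*Proof.* Write $u=u_+$. Each $m_n$ is continuous in $\delta$ or $\Gamma$, and $m_n\uparrow\infty$. By compactness of $[0,t]$, this divergence is uniform, as is the constant in $m_n\ge cu_n$. Lemma 2 gives $g_j\le C(e^{-m_j}+\delta)$.

**Step 1. Show that $u_n=O(\log n)$.** Fix $n\ge2$ with $\delta n\le t$. Let $j_0$ be the first index $j\ge1$ with $m_j\ge\log n$. For $j<j_0$, we have $u_j\le C\log n$ and $g_ju_j\le C$. This settles the case $j_0>n$.

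Otherwise, $u_{j_0}\le C\log n$ and $\nu_{+,j_0-1}\le C$. For $j\ge j_0$, we have $g_j\le C/n$. Summing the momentum recursion gives, for $j_0\le k\le n$,

$$u_k\le u_{j_0}+\frac{H\beta}{1-\beta}\nu_{+,j_0-1}+H\sum_{j=j_0}^{k-1}g_ju_j\le C\log n+\frac Cn\sum_{j=j_0}^{k-1}u_j .$$

Gronwall's inequality proves the claim.

**Step 2. Show that the margin varies slowly.** We now have

$$g_nu_n^2\le C\big(m_n^2e^{-m_n}+(\log n)^2/n\big)\to0 .$$

Since $u_n\le u_j+C(n-j)$ and $u_j\ge u_0>0$,

$$u_n\nu_{+,n}\le C\sum_{j\le n}\beta^{n-j}(1+n-j)\,g_ju_j^2\to0 .$$

As $|\nu_-|\le\nu_+$, the increments $\partial m_n\le Cu_n\nu_{+,n}$ are bounded and tend to zero. By Lemma 2, $\log g$ is Lipschitz on $[0,\infty)$ uniformly in $\delta$. Lemma 3 therefore applies uniformly with $x_n=g_n$. It gives $u_-=O(1)$, $\nu_-=O(g_n)$ and $\nu_+\sim g_nu_n$.

Expanding the squares in $m_n$ yields $\partial m_n=(2+o(1))h_ng_nm_n$.

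**Step 3. Identify the gain.** In the first family, $\partial a_+\le Hba_+$, so $|a_{\pm,n}|\le a_{+,0}e^{Hbn}\le C$ and $\mu_n\to0$. In the second, $\mu_n\to\Gamma$. Since $\nu_n\to0$, both cases give $h_n\to\eta\alpha/(\varepsilon+\Gamma)$. ∎

### F.3 Proof of Proposition 3

*Proof.* We prove invariance, derive the linearized equations transverse to $\mathcal K$, and show that they contract. No convergence inside $\mathcal K$ is needed.

**Step 1. Prove invariance.** By rotation, take $O=[I_M;0]$. On $\mathcal K$, every normalized singular value of $D_AB_*$ is at least

$$\frac{0.65}{1.25\sqrt{\rho^{-2}+r}}>\frac1{600}.$$

So $\Psi_A:=\Psi(D_AB_*)=\operatorname{diag}(p_A,\Sigma_A)$ is symmetric, with spectrum in $[2/3,1.203]$. The flow keeps $O$ fixed and reads $\dot D_Q=\Psi_K-D_Q$, $\dot D_K=\Psi_Q-D_K$.

Thus $D_Q(t)$ is a convex combination of $D_Q(0)$ and earlier values of $\Psi_K$, and similarly for $D_K$. This proves invariance. For each $t>0$, the spectra lie strictly inside $[0.65,1.25]$, uniformly over initial points in $\mathcal K$.

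**Step 2. Linearize.** Let $e_0$ be the first basis vector of $\mathbb R^M$. Every perturbation of $OD_A$ can be written uniquely as

$$J_AD_A+O(U_A+e_0x_A^\top),\qquad J_A=\begin{pmatrix}J_A'\\Z_A\end{pmatrix},\qquad J_A'=\begin{pmatrix}0&-\phi_A^\top\\\phi_A&\Theta_A\end{pmatrix}.$$

Here $\Theta_A$ is antisymmetric, $U_A$ is symmetric and block diagonal, and $x_A\in e_0^\perp\cong\mathbb R^r$. Indeed, the lower rows determine $Z_A$, and the first column determines $\phi_A$. The antisymmetric part of the $r\times r$ block determines $\Theta_AS_A+S_A\Theta_A$, and hence $\Theta_A$. The remainder determines $U_A$ and $x_A$. This change of coordinates and its inverse are uniformly bounded on $\mathcal K$.

We compute the derivative of $Y\mapsto\Psi(YB_*)$ on each part.

- The part $J_AD_A$ is an infinitesimal left rotation, so it maps to $J_A\Psi_A$.
- The part $OU_A$ maps to $OU_A'$, with $U_A'$ symmetric and block diagonal.
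- The part $Oe_0x_A^\top$ maps to $\rho\,O\big(e_0(P_Ax_A)^\top-R_Ax_Ae_0^\top\big)$.

In the last item, $P_A$ and $R_A$ are diagonal in an eigenbasis of $S_A$. If $\sigma$ is an eigenvalue of $\rho S_A$ and $q$ is the corresponding eigenvalue of $\Sigma_A$, their entries are

$$\frac{a_Ap_A-\sigma q}{a_A^2-\sigma^2}\qquad\text{and}\qquad\frac{a_Aq-\sigma p_A}{a_A^2-\sigma^2}.$$

To verify this, note that an off-diagonal perturbation does not change the Frobenius norm to first order. Differentiating each monomial $(GG^\top)^kG$ then gives two geometric sums, which equal these quotients. Since $a_A\ge0.65$ and $\sigma\le1/16$,

$$\|P_A\|_2,\|R_A\|_2\le\frac{1.203\,a_A}{a_A^2-1/256}<2 .$$

Substitute into the linearization of (10) and use $\dot D_Q=\Psi_K-D_Q$:

$$\dot J_QD_Q+O\big(\dot U_Q+U_Q+e_0(\dot x_Q+x_Q)^\top\big)=(J_K-J_Q)\Psi_K+O\big(U_K'+\rho e_0(P_Kx_K)^\top-\rho R_Kx_Ke_0^\top\big).$$

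Let $Z=Z_Q-Z_K$, $\Theta=\Theta_Q-\Theta_K$ and $\phi=\phi_Q-\phi_K$. Comparing blocks gives

$$\begin{aligned}
\dot Z_QD_Q&=-Z\Psi_K,&\dot\Theta_QS_Q+S_Q\dot\Theta_Q&=-(\Theta\Sigma_K+\Sigma_K\Theta),\\
a_Q\dot\phi_Q&=-p_K\phi-\rho R_Kx_K,&\dot x_Q&=-x_Q+\Sigma_K\phi+\rho P_Kx_K+S_Q\dot\phi_Q .
\end{aligned}$$

The key equations follow by exchanging $Q$ and $K$, which reverses the signs of $Z,\Theta,\phi$. The matrices $U_A$ do not enter these equations.

**Step 3. Prove contraction.** Each of $Z$ and $\Theta$ solves an equation of the form $\dot w=-(\mathsf S_1^{-1}\mathsf T_1+\mathsf S_2^{-1}\mathsf T_2)w$. The four operators are self-adjoint and uniformly positive definite, with condition numbers at most $2$. The angle bound of Appendix C gives $\langle\mathsf S_i^{-1}w,\mathsf T_iw\rangle\ge c\|w\|^2$. Hence $Z$ and $\Theta$ decay exponentially.

For the other variables, the spectral bounds give

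$$\frac{p_K}{a_Q}+\frac{p_Q}{a_K}\ge1,\quad\frac{\|R_K\|_2}{a_Q}\le3.1,\quad\Big\|\Sigma_K-\frac{p_K}{a_Q}S_Q\Big\|_2\le1.7,\quad\Big\|P_K-\frac{S_QR_K}{a_Q}\Big\|_2\le6 .$$

With $x=\|x_Q\|+\|x_K\|$, we obtain, in the sense of upper right derivatives,

$$\tfrac{d}{dt}\|\phi\|\le-\|\phi\|+3.1\rho x,\qquad\dot x\le-(1-6\rho)x+3.4\|\phi\| .$$

Since $\rho\le1/20$, the function $V=x+4\|\phi\|$ satisfies $\dot V\le-0.08V$.

**Step 4. Return to the nonlinear flow.** Let $Y$ be at distance $\varrho$ from its nearest point $Y^*\in\mathcal K$. At time $t$, the two solutions differ by the linearized solution plus $O_t(\varrho^2)$. By Step 3, the linearized solution is within $Ce^{-ct}\varrho$ of the pair $(J_KD_A+OU_A)_{A=Q,K}$.

Write $J_K=\Omega O$ with $\Omega$ antisymmetric and $\|\Omega\|\le C\|J_K\|$. The solution from $Y$ is then within $Ce^{-ct}\varrho+O_t(\varrho^2)$ of

$$\big(e^\Omega O(D_A+U_A)\big)_{A=Q,K}.$$

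For small $\varrho$, this pair lies in $\mathcal K$, by the strict spectral bounds in Step 1. Choose $t_*$ with $Ce^{-ct_*}\le1/4$, and then choose $\varrho_0$ small. ∎

### F.4 Proof of Proposition 4

*Proof.* **Step 1. Prove (13).** For $i\ne y$, let $m_{yi}=\tau(L_{yy}-L_{yi})$ and $v_{yi}=e^{-m_{yi}}$. Every pair $(y,i)$ occurs in some prompt, so $E\to0$ forces every $v_{yi}\to0$.

Near $v=0$, $E$ is a smooth function of $v$ that vanishes at $0$. There, a prompt with query $y$ has $\partial\ell_{\rm ex}/\partial v_{yi}=\lambda(N_i/N_y)M/(e^\lambda+r)$. So all first derivatives of $E$ at $0$ are positive. It follows that

$$E=\Theta\Big(\sum v_{yi}\Big),\qquad\sum v_{yi}\frac{\partial E}{\partial v_{yi}}=E+O(E^2),\qquad\min m_{yi}\ge\Lambda-C .$$

The first and second derivatives of $E$ in the variables $m_{yi}$ are $O(E)$. Each $m_{yi}$ is a quadratic form in $X$, and $\|X\|\ge1$ for small $E$. This gives the first two bounds. Euler's identity gives $-\langle G,X\rangle=2\sum m_{yi}v_{yi}\,\partial E/\partial v_{yi}$, and hence the third.

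**Step 2. Propagate (14).** Assume (14) at step $n$, and put $w=-\langle G,X\rangle$. Implicit constants may depend on $K_0$. For small $E_*$, (13) gives

$$w\ge E\Lambda,\qquad E\le\|G\|\le CE\sqrt\Lambda .$$

Since $\eta\,\mathrm{NS5}(Z)=HZ+O(\|Z\|^2)$, we have $\partial X=-HG+O(E^{3/2})$. Each $m_{yi}$ changes by $O(E\Lambda)$ along this step, so the Hessian is $O(E\Lambda)$ throughout it. Taylor expansion yields

$$\partial\Lambda=\big(1+O(\sqrt E)\big)\frac{H\|G\|^2}E,\qquad\partial\|X\|^2=\big(1+O(\sqrt E)\big)2Hw,\qquad\|\partial G\|=O(E^2\Lambda^{3/2}).$$

Thus $E$ decreases, by a factor $1-O(E\Lambda)$. By (15), the next momentum error is at most $\beta(E^{3/2}+CE^2\Lambda^{3/2})$, which is below $E_{n+1}^{3/2}$ for small $E_*$.

Finally, $\|G\|^2\ge w^2/\|X\|^2\ge2wE(\Lambda-C_0)/\|X\|^2$. Since $\Lambda\sqrt E$ is small,

$$\partial\Lambda\ge\frac{\Lambda-C_0-1}{\|X\|^2}\,\partial\|X\|^2 .$$

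So $(\Lambda-C_0-1)/\|X\|^2$ does not decrease, and all of (14) persists.

**Step 3. Deduce the rates.** We have $ce^{-\Lambda}\le\partial\Lambda\le C\Lambda e^{-\Lambda}$. The lower bound forces $\Lambda_n\to\infty$. The upper bound makes the increments of $e^{\Lambda_n/2}$ bounded. Hence $\|X_n\|^2\le K_0\Lambda_n=O(\log n)$. ∎

## G Proofs of Supporting Lemmas

### G.1 Proof of Lemma 1

*Proof.* The positive critical points of $\psi$ are $0.5545\ldots$ and $1.0501\ldots$, with values $1.2023\ldots$ and $0.6818\ldots$. Also $\psi(1.203)<0.95$. Hence $\psi$ maps $[0,1.203]$ into itself and $[0.55,1.203]$ into $[2/3,1.203]$. On the first interval, $\psi(x)\le3.4445x$. This gives both upper bounds.

Starting at $1/600$, the first four iterates are below $0.234$ and the fifth exceeds $0.74$. On $[0,0.234]$, $\psi$ increases and $\psi(x)/x$ decreases. So $\gamma(t)\ge\gamma(1/600)>400$ for $t\le1/600$.

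For $t\ge1/600$, compare $\psi$ with its nondecreasing minorant $x\mapsto\min\{\psi(\min\{x,0.55\}),2/3\}$. Five iterations give $\psi_5(t)\ge2/3$.

These bounds imply $\gamma(t)>0.698>\psi_5(1)$ for $t\le0.955$. The first four images of $[0.955,1]$ lie in

$$[0.70,0.745],\qquad[1.057,1.115],\qquad[0.68,0.723],\qquad[1.08,1.14].$$

On these five intervals, $\psi'$ has signs $-,-,+,-,+$. Thus $\psi_5$, and hence $\gamma$, decreases strictly on $[0.955,1]$. ∎

### G.2 Proof of Lemma 2

*Proof.* Put $v=e^{-m}$ and $\hat p=\operatorname{softmax}(\lambda\pi)$. Differentiation gives

$$-\ell_{\rm ex}'(m)=\lambda\pi_y\sum_{i\ne y}\hat p_i(1-\pi_y+\pi_i)=v\,\lambda\pi_y\sum_{i\ne y}\hat p_i\,\frac{T-N_y+N_i}{N_y+v(T-N_y)} .$$

After division by $v$, this is smooth and nonnegative on $[0,1]$. It is positive whenever $N_y<T$, an event of positive probability.

Next, $\pi_y=N_y/(N_y+v(T-N_y))$ is smooth in $v$ and at least $N_y/T$. Conditioning on $N_y\ge1$ makes $\mathbb EN_y>T/M$, so $p>1/M$. The limits follow by setting $v=0$. ∎

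### G.3 Proof of Lemma 3

*Proof.* Fix $\beta_1\in(\beta,1)$. The ratio hypothesis gives $x_{n-k}/x_n\le C\beta_1^{-k}$ for $k\le n$, and $x_{n-k}/x_n\to1$ for fixed $k$. Dominated convergence yields $\operatorname{av}_n(x)\sim x_n$. Moreover,

$$|\operatorname{av}_n(xy)-y_n\operatorname{av}_n(x)|\le C\sum_{k\le n}k\beta^kx_{n-k}\le Cx_n\le C\operatorname{av}_n(x).$$

So $\operatorname{av}_n(xy)$ has the sign of $y_n$ whenever $|y_n|$ exceeds a constant. Under the additional hypothesis, the next step then points toward zero. The steps are bounded, so $y_n$ is bounded. All constants depend only on the quantities listed in the uniformity statement. ∎
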